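# Nonlinear programming and best Markov strategies in zero sum stochastic games

Claude

*Autonomous unpublished manuscript*

For two-person, zero sum, limiting average stochastic games with finitely many states and actions, we determine the supremum of the payoffs that Markov strategies guarantee. It is obtained by letting $\kappa\downarrow0$ in an explicit finite nonlinear program, which at $\kappa=0$ is the known program for the best stationary strategies. For rational data this supremum is therefore algebraic and computable, and it is decidable whether $\varepsilon$-optimal Markov strategies exist for every $\varepsilon>0$. It is approached by strategies whose action weights are powers of the stage number. No strategy with a clock and finitely many public memory states guarantees a larger limiting average of expected rewards.

*Key words:* Stochastic games, Markov strategies, nonlinear programming, public memory.

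## Introduction

In 1991 Filar, Schultz, Thuijsman and Vrieze [7] constructed a nonlinear program that describes the best stationary strategies of a finite zero sum limiting average game, however far from optimal these may be. This answered the question of Bewley and Kohlberg [2] about which games can be solved in stationary strategies. They also observed, for their general equilibrium program, that an approximate solution need not give an approximate equilibrium.

The next class of strategies is that of the Markov strategies, which depend on the current state and the stage number. They are worthless in the Big Match (see [3, 13]), but they suffice whenever a player has an optimal strategy for all initial states [8]. Flesch, Thuijsman and Vrieze [9] called the supremum of their guarantees the *Markov utility*. They showed that it can exceed the stationary utility, and gave sufficient conditions for equality. Since a Markov strategy has infinitely many parameters, it is not clear that the Markov utility has any finite description. To our knowledge, neither a general characterization nor a method of approximating it has been given.

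In this paper we show that the Markov utility is determined by approximate solutions of the zero sum program of [7], provided that the error is measured correctly. That program has a gain vector $v$ and a bias vector $t$. We allow the gain constraints to fail by an amount $\eta$, and we bound the *product* of $\eta$ and $t$ by a parameter $\kappa$. In every finite zero sum game, the limit of this program as $\kappa\downarrow0$ gives the Markov utility (Theorem 2.1). Thus the advantage of a clock is exactly the jump of the program's supremum at $\kappa=0$. This settles the counterpart of the Bewley–Kohlberg question for $\varepsilon$-optimal Markov strategies.

The upper bound holds for a much larger class. A strategy may use the whole history, but if at each stage its probabilities have only a bounded number of orders of magnitude, then it guarantees no more than the Markov utility. In particular, finite public memory adds nothing to a clock. Hansen, Ibsen-Jensen and Neyman [13] proved this last statement for the Big Match, and we obtain it for every finite game. Related results are known without a clock: strategies that use finitely many mixed actions during the entire play are no better than stationary ones [10]; see also [5].

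The main difficulty is the upper bound. We obtain it by letting player 2 use a discount rate at which the probabilities of player 1 are, at most stages, of the wrong order of magnitude. Section 4 develops this bound, and Section 5 shows that it is exact. The semialgebraic method comes from Bewley and Kohlberg [1], and the use of a curve of discounted values of bounded variation comes from Mertens and Neyman [14]. Markov strategies that run through a sequence of stationary strategies are familiar from [8, 9].

## 1. Preliminaries and notation

A *game* $\Gamma$ has a finite set $S$ of $N$ states, finite action sets $A_s$ and $B_s$ for players 1 and 2, rewards $r_s(a,b)$ paid to player 1, and transition probabilities $q(s'\mid s,a,b)$. We normalize the rewards to lie in $[0,1]$. Rewards and transitions extend linearly to mixed actions $x\in\Delta(A_s)$. For $h\in\mathbb R^S$ we write

$$Q_s(x,b)h=\sum_{s'\in S}q(s'\mid s,x,b)\,h_{s'}.$$

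Inequalities between vectors, and sums of a vector and a number, are understood coordinatewise. The maximum norm is $\|\cdot\|$.

Play proceeds in stages $n=0,1,\dots$, with states $s_n$ and rewards $r_n$. Both players observe all states and past actions. To accommodate public memory, we allow player 1 to begin each stage by drawing a signal from a finite set, with a history dependent law. Both players see the signal before choosing their actions.

Strategies of players 1 and 2 are denoted by $\sigma$ and $\tau$. Put $\bar r_L=L^{-1}\sum_{n<L}r_n$. Three guarantees of $\sigma$ from the initial state $s$ are

$$\phi_s^-(\sigma)=\inf_\tau E_{s\sigma\tau}\liminf_L\bar r_L,\qquad
\phi_s(\sigma)=\inf_\tau\liminf_L E_{s\sigma\tau}\bar r_L,\qquad
\phi_s^+(\sigma)=\inf_\tau\limsup_L E_{s\sigma\tau}\bar r_L.$$

They satisfy $\phi^-\le\phi\le\phi^+$, and the middle one corresponds to the criterion of [7]. The *value* $\sup_\sigma\phi_s(\sigma)$ is the limit of the normalized discounted values [1, 14]. A strategy is *$\varepsilon$-optimal* if $\phi(\sigma)$ is within $\varepsilon$ of the value.

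We say that $\sigma$ *secures* $w\in\mathbb R^S$ if $\phi^-(\sigma)\ge w$ and there is an $L_0$ such that $E_{s\sigma\tau}\bar r_L\ge w_s$ for all $s$, $\tau$ and $L\ge L_0$.

A *Markov strategy* uses no signals, and its mixed action depends only on $n$ and $s_n$. The *Markov utility* is

$$m_s=\sup\{\phi_s(\sigma)\mid\sigma\text{ Markov}\}.$$

A *power law strategy* is a Markov strategy that, at stage $n$ in state $s$, chooses action $a$ with probability proportional to

$$c_{sa}(n+n_0)^{-e_{sa}},$$

where $c_{sa}\ge0$, the exponents $e_{sa}\ge0$ are rational, and $n_0\ge1$.

Two mixed actions $x,x'\in\Delta(A_s)$ are of the same *type* if, for every $a$, the numbers $x(a)$ and $x'(a)$ are both zero or lie in the same interval $(2^{-i-1},2^{-i}]$, $i=0,1,\dots$. A strategy has *width* at most $M$ if, for every initial state, stage $n$ and state $s$, the mixed actions that it prescribes at stage $n$ in state $s$ belong to at most $M$ types. These types may change arbitrarily with $n$. The strategy has *bounded width* if this holds for some $M$.

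Markov strategies have width 1. A strategy whose mixed action depends on the stage, the state and one of $M$ publicly observed memory states has width at most $M$, however the memory is updated.

We use the following standard facts (see [4, 6]).

**(S1)** Sets defined by first order formulas over the ordered field $\mathbb R$ are semialgebraic. For rational coefficients, quantifiers can be eliminated effectively.

**(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.

**(S3)** A semialgebraic function $g$ on $(0,1]$ is differentiable, monotone and of constant sign near 0. Unless it vanishes near 0, there are $c\ne0$ and a rational $e$ such that $g(\kappa)\sim c\kappa^e$ and $\kappa g'(\kappa)/g(\kappa)\to e$ as $\kappa\downarrow0$.

The next lemma removes small relative errors from a system of inequalities. It is related to the insensitivity of values to small relative changes in the transition probabilities [16]. For $0<\theta<1$ put

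$$\psi(d)=d+\theta|d|,\qquad \rho=N^\theta\,\frac{1+\theta}{1-\theta},\qquad\omega=\rho^N-1.\tag{1.1}$$

Then $\theta\le\omega$, and $\omega\to0$ as $\theta\to0$.

**Lemma 1.1.** *Let $\chi(d)=d\,k(|d|)$, where $k>0$ is nondecreasing and $k(z)z^{-\theta}$ is nonincreasing for $z>0$. Given $h\in\mathbb R^S$, number the states so that $h_1\le\dots\le h_N$, and define*

$$h^\chi_s=\sum_{i<s}\rho^i\chi(h_{i+1}-h_i).$$

*Then for every state $s$, probability vector $p$ on $S$ and real number $\alpha$,*

$$\sum_{s'}p_{s'}\psi\bigl(\chi(h_{s'}-h_s)\bigr)\ge\alpha
\quad\Longrightarrow\quad
\sum_{s'}p_{s'}h^\chi_{s'}-h^\chi_s\ge\alpha-\omega|\alpha|.$$

**Proof.** Suppose that at most $N$ numbers $g_i\ge0$ have sum $d>0$. The assumptions on $k$ give $(g_i/d)^{1+\theta}\chi(d)\le\chi(g_i)\le(g_i/d)\chi(d)$. By convexity,

$$N^{-\theta}\chi(d)\le\sum_i\chi(g_i)\le\chi(d),$$

and this is also true for $d=0$.

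Put $c=\rho^{s-1}/(1-\theta)$, so that $1\le c\le1+\omega$, and let $d=h_{s'}-h_s$. If $s'\ge s$, then

$$h^\chi_{s'}-h^\chi_s\ge\rho^sN^{-\theta}\chi(d)=c\,\psi(\chi(d)).$$

If $s'<s$, then

$$h^\chi_{s'}-h^\chi_s\ge-\rho^{s-1}\chi(|d|)=c\,\psi(\chi(d)).$$

Average over $s'$ and use $c\alpha\ge\alpha-\omega|\alpha|$. □

When $\chi$ is the identity, the definition gives

$$h-\min h\le h^{\rm id}\le(1+\omega)(h-\min h).\tag{1.2}$$

## 2. Best Markov strategies

The following theorem is our main result. It makes no assumption on the transition structure.

**Theorem 2.1.** *Let $\Gamma$ be a finite two-person, zero sum stochastic game with rewards in $[0,1]$ and Markov utility $m$, and let $\varepsilon>0$.*

*(a) For every $\kappa>0$, the program NLP 2.2($\kappa$) below has a feasible point with $v\ge m-\varepsilon$. For all sufficiently small $\kappa>0$, every feasible point satisfies $v\le m+\varepsilon$. In particular, the supremum $\Phi(\kappa)$ of the program satisfies*

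$$\lim_{\kappa\downarrow0}\Phi(\kappa)=\sum_{s\in S}m_s.$$

*(b) Some power law strategy secures $m-\varepsilon$.*

*(c) Every strategy $\sigma$ of bounded width satisfies $\phi^+(\sigma)\le m$.*

**NLP 2.2($\kappa$).** Variables $f=(f_s)_{s\in S}$, $v\in\mathbb R^S$, $t\in\mathbb R^S$, $\eta\in\mathbb R$;

$$\text{maximize}\quad\sum_{s\in S}v_s$$

subject to

(i) $v_s-\eta\le Q_s(f_s,b)v\quad\forall s\in S,\ b\in B_s$,

(ii) $v_s+t_s\le r_s(f_s,b)+Q_s(f_s,b)t\quad\forall s\in S,\ b\in B_s$,

(iii) $\eta\ge0,\quad t_s\ge1,\quad\eta\,t_s\le\kappa\quad\forall s\in S$,

(iv) $f_s\in\Delta(A_s),\quad-1\le v_s\le1\quad\forall s\in S$.

The feasible set grows with $\kappa$. At $\kappa=0$ we have $\eta=0$. Up to a change of signs, a shift of $t$ and the harmless bounds on $v$, the program is then the part of NLP 4.2 in [7] that involves player 1's strategy. Hence $\Phi(0)$ is the supremum of $\sum_s\phi_s(f)$ over stationary strategies $f$.

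By (b) and (c), the Markov utility does not change if $\phi$ is replaced by $\phi^-$ or $\phi^+$. The theorem is proved in Sections 3 to 5. In the two examples below, $0^*$ and $1^*$ are absorbing states with rewards 0 and 1.

**Example 2.3.** The Big Match has value $1/2$. Its nonabsorbing state 1 is

$$\begin{pmatrix}0&1\\1^*&0^*\end{pmatrix}.$$

Take a feasible point with $v_1>0$, and let $y$ be the probability of the bottom row. Constraint (ii) gives $v_{0^*}\le0$, so (i) for the right column gives $yv_1\le\eta$. Constraint (ii) for the left column gives

$$v_1\le y+y(t_{1^*}-t_1)\le y\,t_{1^*}.$$

Thus $v_1^2\le\eta\,t_{1^*}\le\kappa$, and $m_1=0$. Part (c) now yields the theorem of [13] that a clock and finite public memory are worthless in this game.

**Example 2.4.** This game exhibits the phenomenon found in [9]. Each entry gives the reward and the next state.

$$\text{State 1: }\begin{pmatrix}(0,1)&(0,2)\\(0,1^*)&(0,0^*)\end{pmatrix},\qquad
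\text{State 2: }\begin{pmatrix}(0,2)&(1,2)\\(0,1^*)&(1,1)\end{pmatrix}.$$

Against a stationary strategy, player 2 plays left in a state where the bottom row has probability zero, and right otherwise. This gives payoff 0 from both states.

Now give the bottom row probability $y\in(0,1)$ in both states, and put

$$(v_1,v_2,v_{0^*},v_{1^*})=(1-y,1,0,1),\quad t_1=t_2=1,\quad t_{0^*}=t_{1^*}=1+1/y,\quad\eta=y^2.$$

This point is feasible for $\kappa=y+y^2$. Hence $m_1=m_2=1$.

## 3. Power law strategies

Call $w\in\mathbb R^S$ *admissible* if, for every $\kappa>0$, NLP 2.2($\kappa$) has a feasible point with $v\ge w$.

**Proposition 3.1.** *If $w$ is admissible and $\varepsilon>0$, then some power law strategy secures $w-\varepsilon$.*

**Proof.** Choose $\theta$ with $7\omega\le\varepsilon$. By (S2), there are feasible points $(f,v,t,\eta)$ with $v\ge w$ that depend semialgebraically on $\kappa\in(0,1]$.

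*Step 1: leading terms.* As in [11], replace each $f_s(a)$ by its leading term in $\kappa$, or by zero if it vanishes near 0. Normalize the result to obtain mixed actions $g_s$. For small $\kappa$ we have $|f_s(a)-g_s(a)|\le\theta g_s(a)$. Consequently $|r_s(f_s,b)-r_s(g_s,b)|\le\theta\le\omega$, and for every $h$,

$$Q_s(f_s,b)h-h_s\le\sum_{s'}q(s'\mid s,g_s,b)\,\psi(h_{s'}-h_s).$$

Apply Lemma 1.1 with $\chi={\rm id}$, first to $h=v$ and $\alpha=-\eta$, and then to $h=t$ and $\alpha=v_s-r_s(f_s,b)\in[-2,1]$. Put

$$y=\min v+v^{\rm id}-5\omega,\qquad z=t^{\rm id}.$$

By (1.2), $v-5\omega\le y\le v-3\omega$ and $0\le z\le(1+\omega)\|t\|$. We obtain, for all $s$ and $b$,

$$y_s-(1+\omega)\eta\le Q_s(g_s,b)y,\qquad y_s+z_s\le r_s(g_s,b)+Q_s(g_s,b)z.\tag{3.1}$$

The vectors $y$ and $z$ are semialgebraic in $\kappa$.

*Step 2: the schedule.* We have $\|t\|\sim c\kappa^{-p}$ with a rational $p\ge0$, so (iii) gives $\eta=O(\kappa^{p+1})$. Put

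$$\zeta=\frac1{2p+1},\qquad\kappa_n=(n+n_0)^{-2\zeta}.$$

Let $\sigma$ play $g(\kappa_n)$ at stage $n$. This is a power law strategy. Write $y^n,z^n,\eta_n$ for the values at $\kappa_n$. By (S3),

$$\eta_n=O\bigl((n+n_0)^{-1-\zeta}\bigr),\qquad\|z^n\|=O\bigl((n+n_0)^{1-\zeta}\bigr),\qquad\|z^{n+1}-z^n\|\to0.$$

The coordinates of $y$ are bounded and monotone near 0. We can therefore fix $n_0$ so large that (3.1) holds at every $\kappa_n$ and the numbers

$$\beta_n=(1+\omega)\eta_n+\|y^{n+1}-y^n\|$$

have sum at most $\omega$.

Fix $s$ and $\tau$. Put $Y_n=y^n_{s_n}$ and $Z_n=z^n_{s_n}$, and let $E_n$ denote expectation given the history up to $s_n$. By (3.1),

$$E_nY_{n+1}\ge Y_n-\beta_n,\qquad E_n[r_n+Z_{n+1}]\ge Y_n+Z_n-\|z^{n+1}-z^n\|.\tag{3.2}$$

The first inequality gives $EY_n\ge w_s-6\omega$. By the submartingale convergence theorem, $Y_n$ also converges almost surely to some $Y$ with $EY\ge w_s-6\omega$. Summing the second inequality gives

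$$E\bar r_L\ge w_s-6\omega-o(1),$$

uniformly in $s$ and $\tau$.

*Step 3: the pathwise payoff.* Put $W_L=\sum_{n<L}(Z_{n+1}-E_nZ_{n+1})$. By (3.2), $E_nZ_{n+1}\ge Z_n-C$ for a constant $C$. Since $Z_n\ge0$, this implies $(E_nZ_{n+1})^2\ge Z_n^2-2CZ_n$. Hence

$$EW_L^2=\sum_{n<L}E\bigl[Z_{n+1}^2-(E_nZ_{n+1})^2\bigr]\le EZ_L^2+2C\sum_{n<L}EZ_n=O(L^{2-\zeta}).$$

Doob's inequality gives $\sum_i4^{-i}E\max_{L\le2^i}W_L^2<\infty$, so $W_L/L\to0$ almost surely. The martingale $\sum_{n<L}(r_n-E_nr_n)$ has bounded increments, so it too is $o(L)$ almost surely.

Summing the second inequality of (3.2) along the play now gives $\liminf_L\bar r_L\ge Y$ almost surely. Thus $\phi^-(\sigma)\ge w-6\omega$. □

## 4. Strategies of bounded width

Let $U:(0,\bar\mu]\to\mathbb R^S$ be continuous, with monotone coordinates and a finite limit $u$ at 0. For a mixed action $x\in\Delta(A_s)$ and a type $X\subseteq\Delta(A_s)$, define

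$$D_s(x,\mu)=\min_{b\in B_s}\Bigl[r_s(x,b)+\frac{Q_s(x,b)U(\mu)-U_s(\mu)}{\mu}\Bigr]-u_s,\tag{4.1}$$

$$D_s^+(X,\mu)=\sup_{x\in X}\max\{D_s(x,\mu),0\}.$$

The last function is lower semicontinuous in $\mu$, hence measurable. We call $U$ a *bounding curve* if there is a constant $C$ such that

$$\int_0^{\bar\mu}D_s^+(X,\mu)\,\frac{d\mu}{\mu}\le C\qquad\text{for all states }s\text{ and all types }X.\tag{4.2}$$

If $D_s$ were never positive, $U(\mu)$ would be an approximate upper solution of the discounted optimality equation at rate $\mu$. Condition (4.2) allows player 1 to violate that inequality at every rate. It only limits the total violation, on a logarithmic scale of rates, that any one type can achieve.

**Proposition 4.1.** *If $u$ is the limit of a bounding curve, then $\phi^+(\sigma)\le u$ for every strategy $\sigma$ of bounded width.*

**Proof.** Fix $M$, and let $w_s$ be the supremum of $\phi_s^+$ over strategies of width at most $M$. Take as initial state a state $s$ that maximizes $w_s-u_s$. It suffices to prove $w_s\le u_s$.

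Fix $\varepsilon\in(0,1)$. Choose $\delta_0\in(0,\varepsilon)$ such that

$$NMC\le\varepsilon\log(\varepsilon/\delta_0).\tag{4.3}$$

Then choose $\sigma$ of width at most $M$ with $\phi_s^+(\sigma)>w_s-\varepsilon\delta_0$.

*Step 1: player 2 cannot lower $u$ by much.* The continuation of $\sigma$ after any history has width at most $M$. Player 2 may follow any $\tau$ for $n$ stages and then use a nearly best reply to that continuation. There are finitely many histories of length $n$, so subadditivity of the upper limit gives $\phi_s^+(\sigma)\le E_{s\sigma\tau}w_{s_n}$. By the choice of $s$,

$$E_{s\sigma\tau}u_{s_n}\ge u_s-\varepsilon\delta_0\qquad\text{for all }\tau\text{ and }n.\tag{4.4}$$

*Step 2: weights for the stages.* Choose an integer $L_0\ge1/\bar\mu$ with

$$\sum_{s'}|U_{s'}(1/L_0)-u_{s'}|\le\varepsilon\delta_0.\tag{4.5}$$

The strategies of player 2 form a compact product of simplices. The open sets

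$$\{\tau\mid E_{s\sigma\tau}\bar r_L>w_s-\varepsilon\},\qquad L\ge L_0,$$

cover this product. Hence those with $L_0\le L\le L_1$ cover it, for some $L_1$.

Consider the matrix game in which the maximizer chooses such an $L$, player 2 chooses a pure strategy for the first $L_1$ stages, and the payoff is $E\bar r_L$. By Kuhn's theorem its value exceeds $w_s-\varepsilon$. Let $(p_L)$ be an optimal mixture for the maximizer, and decrease $L_1$ if necessary so that $p_{L_1}>0$. The weights

$$\lambda_n=\sum_{L>n}p_L/L,\qquad0\le n<L_1,$$

are positive, nonincreasing, at most $1/L_0$, and have sum 1. They satisfy

$$\sum_n\lambda_nE_{s\sigma\tau}r_n\ge w_s-\varepsilon\qquad\text{for all }\tau.\tag{4.6}$$

*Step 3: the choice of a scale.* Let $e_n(\delta)$ be the sum of $D_{s'}^+(X,\delta\lambda_n)$ over the at most $NM$ pairs $(s',X)$ that $\sigma$ uses at stage $n$. The measure $d\mu/\mu$ is invariant under scaling, so (4.2) gives

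$$\int_{\delta_0}^{\varepsilon}\sum_n\lambda_ne_n(\delta)\,\frac{d\delta}{\delta}\le NMC.$$

By (4.3), there is a $\delta\in[\delta_0,\varepsilon]$ with $\sum_n\lambda_ne_n(\delta)\le\varepsilon$. Put $\mu_n=\delta\lambda_n$.

*Step 4: the reply.* At stage $n<L_1$, player 2 knows the mixed action $x$ that $\sigma$ prescribes. Let her choose a minimizer in (4.1) for $D_{s_n}(x,\mu_n)$. Then

$$E\bigl[U_{s_{n+1}}(\mu_n)-U_{s_n}(\mu_n)\bigr]\le\delta\lambda_n\bigl(E[u_{s_n}-r_n]+e_n(\delta)\bigr).$$

Sum over $n<l$, where $l\le L_1$. The left side telescopes to $Eu_{s_l}-u_s$, apart from two end terms and the changes of $U(\mu_n)$ with $n$. By monotonicity and (4.5), each of these three errors is at most $\varepsilon\delta_0\le\varepsilon\delta$. Therefore

$$Eu_{s_l}-u_s\le\delta\Bigl(\sum_{n<l}\lambda_nE[u_{s_n}-r_n]+4\varepsilon\Bigr).\tag{4.7}$$

Since $\delta\le\varepsilon$, it follows that $Eu_{s_l}\le u_s+\varepsilon(\|u\|+4)$ for all $l\le L_1$. On the other hand, by (4.4) the left side of (4.7) is at least $-\varepsilon\delta$. Taking $l=L_1$ and dividing by $\delta$, we get

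$$\sum_n\lambda_nEr_n\le\sum_n\lambda_nEu_{s_n}+5\varepsilon\le u_s+\varepsilon(\|u\|+9).$$

With (4.6), this gives $w_s\le u_s+\varepsilon(\|u\|+10)$. Let $\varepsilon\downarrow0$. □

## 5. Duality

We now show that the bounds of Sections 3 and 4 meet.

**Proposition 5.1.** *For all $\kappa,\varepsilon\in(0,1)$ there are a bounding curve with limit $u$ and a feasible point of NLP 2.2($\kappa$) such that $v\ge u-5\varepsilon$.*

Both objects come from one family of monotone equations. Put $K=6/\kappa$, and fix a rational $\theta$ with $3\omega\le\varepsilon$. For each positive integer $H$ define

$$\chi_H(d)=d\cdot\min\bigl\{K,\ \max\{1,(|d|/H)^\theta\}\bigr\}.$$

This function satisfies the assumptions of Lemma 1.1. It always lies between $d$ and $Kd$, and

$$\chi_H(d)=d\ \text{ if }|d|\le H,\qquad\chi_H(d)=Kd\ \text{ if }|d|\ge HK^{1/\theta}.\tag{5.1}$$

For $\mu\in(0,1]$ consider the system

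$$U_s=\max_{x\in\Delta(A_s)}\ \min_{b\in B_s}\ \min_{\chi\in\{{\rm id},\chi_H\}}
\Bigl[r_s(x,b)+\sum_{s'}q(s'\mid s,x,b)\,\psi\Bigl(\chi\Bigl(\frac{U_{s'}-U_s}{\mu}\Bigr)\Bigr)\Bigr],\quad s\in S.\tag{5.2}$$

Informally, player 1 must use one mixed action for the two discount rates $\mu$ and $\mu/K$. Differences of size at most $H\mu$ represent a bias, and are valued equally at both rates.

**Lemma 5.2.** *System (5.2) has a unique solution $U^H(\mu)$. It lies in $[0,1]^S$, is semialgebraic in $\mu$, and has a limit $u^H$ as $\mu\downarrow0$. For every $H$, NLP 2.2($\kappa$) has a feasible point with $v\ge u^H-\varepsilon$.*

**Proof.** Write (5.2) as $U=\Lambda(U)$. For both choices of $\chi$, the function $\psi\circ\chi$ is increasing with Lipschitz constant at most $4K$. Hence, with $\beta=(1+4K/\mu)^{-1}$, the map

$$G(U)=(1-\beta)U+\beta\Lambda(U)$$

preserves order. It satisfies $G(U+c)=G(U)+(1-\beta)c$ for constants $c$, so it is a contraction. Since $G(0)\ge0$ and $G(1)\le1$, its fixed point lies in $[0,1]^S$. Semialgebraicity and the existence of the limit follow from (S1) and (S3).

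Let $U=U^H(\mu)$, let $f_s$ attain the maximum in (5.2), and put $h=U/\mu$. Since $|U_s-r_s(f_s,b)|\le1$, Lemma 1.1 gives, for both choices of $\chi$ and all $s,b$,

$$Q_s(f_s,b)h^\chi-h^\chi_s\ge U_s-r_s(f_s,b)-\omega.\tag{5.3}$$

Define

$$t=1+h^{\rm id},\qquad v=\min U+\frac\mu K\,h^{\chi_H}-2\omega,\qquad\eta=\frac{2\mu}K.$$

For $g\ge0$ we have $g-HK^{1/\theta}\le\chi_H(g)/K\le g$. Therefore

$$U-2\omega-\mu NHK^{1/\theta}\le v\le U-\omega.\tag{5.4}$$

Constraint (i) follows from (5.3) for $\chi_H$. Constraint (ii) follows from (5.3) for the identity and from (5.4). By (1.2), $1\le t\le3/\mu$, so $\eta t_s\le6/K=\kappa$, which gives (iii). Finally, $-2\omega\le v\le1$ gives (iv). For small $\mu$, (5.4) yields $v\ge u^H-3\omega\ge u^H-\varepsilon$. □

To obtain a bounding curve, we would like the two choices of $\chi$ to agree on all differences of order $\mu$. This may fail for every $H$, since the solution changes with $H$. We therefore use a different threshold in each state and join the resulting solutions. The joining rule is the one used to satisfy incentive constraints under a single crossing condition (see [15]).

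**Lemma 5.3.** *There are a numbering $1,\dots,N$ of the states, thresholds $H_1,\dots,H_N$, and a semialgebraic curve $\hat U$ with limit $\hat u$, with the following properties. Put*

$$d^j_{ss'}(\mu)=\frac{U^{H_j}_{s'}(\mu)-U^{H_j}_s(\mu)}\mu,\qquad\hat d_{ss'}(\mu)=\frac{\hat U_{s'}(\mu)-\hat U_s(\mu)}\mu.$$

*Then, for all states $s,s'$ and all sufficiently small $\mu$:*

*(a) $\|\hat u-u^{H_s}\|\le\varepsilon$;*

*(b) $\hat d_{ss'}\le d^s_{ss'}$;*

*(c) $\hat d_{ss'}\le\chi_{H_s}(d^s_{ss'})$, provided that $d^s_{ss'}$ remains bounded as $\mu\downarrow0$.*

**Proof.** For integers $H<H'$, (S3) gives a numbering of the states in which the coordinates of $U^{H'}(\mu)-U^H(\mu)$ are nonincreasing for all small $\mu$. Color the pair $\{H,H'\}$ by one such numbering. By Ramsey's theorem, there is an infinite sequence $H_1<H_2<\cdots$ all of whose pairs have the same color. We use that numbering. Then

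$$d^{j'}_{ss'}\le d^j_{ss'}\quad\text{for small }\mu,\qquad\text{whenever }s<s'\text{ and }j<j'.\tag{5.5}$$

For $s<s'$, the limits $\ell^j=\lim_{\mu\downarrow0}d^j_{ss'}(\mu)\in[-\infty,\infty]$ are thus nonincreasing in $j$. They are eventually infinite, or eventually bounded, or eventually finite and tending to $-\infty$. After passing to a subsequence of the thresholds, we may assume that each pair $s<s'$ satisfies one of the following for all $j$:

1. $|\ell^j|=\infty$;
2. $|\ell^j|<H_j$;
3. $-\infty<\ell^{j+1}<K\ell^j<0$.

Each alternative is preserved under further subsequences. By compactness, we may also assume that any two of the vectors $u^{H_j}$ are within $\varepsilon/(2N)$ of each other.

Keep the first $N$ thresholds, and define

$$\hat U_1=U_1^{H_1},\qquad\hat U_i-\hat U_{i-1}=U_i^{H_i}-U_{i-1}^{H_i}\quad(2\le i\le N).$$

Summing these differences and taking limits proves (a).

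For $s<s'$ we have $\hat d_{ss'}=\sum_{i=s+1}^{s'}d^i_{i-1,i}$. Applying (5.5) to each term gives

$$d^{s'}_{ss'}\le\hat d_{ss'}\le d^{s+1}_{ss'}\le d^s_{ss'}.$$

The upper bound is (b) for $(s,s')$. The lower bound, with signs reversed, is (b) for $(s',s)$.

In case 1, (c) asserts nothing. In case 2 it follows from (b) and (5.1). In case 3 we have $d^s_{ss'}<0<d^{s'}_{s's}$ for small $\mu$, and therefore

$$\hat d_{ss'}\le d^{s+1}_{ss'}\le Kd^s_{ss'}\le\chi_{H_s}(d^s_{ss'}),\qquad
\hat d_{s's}\le d^{s'}_{s's}\le\chi_{H_{s'}}(d^{s'}_{s's}).$$

For $s=s'$, both (b) and (c) are trivial. □

**Proof of Proposition 5.1.** Put $u=\hat u+3\varepsilon$. By Lemmas 5.2 and 5.3(a), there is a feasible point with $v\ge u^{H_1}-\varepsilon\ge u-5\varepsilon$. It remains to show that $\hat U+3\varepsilon$ is a bounding curve on some interval $(0,\bar\mu]$. It is continuous and has monotone coordinates near 0, by (S3).

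Fix $s$, and abbreviate $d^s_{ss'}$ to $d_{s'}$. Let $F$ be the set of states $s'$ for which $d_{s'}$ is unbounded as $\mu\downarrow0$. By (S3), there are positive constants $\bar\mu$, $C_0$ and $\alpha$ such that Lemma 5.3 and the following statements hold on $(0,\bar\mu]$:

- $U_s^{H_s}(\mu)\le u_s-\varepsilon$;
- $|d_{s'}|\le C_0$ for $s'\notin F$;
- for $s'\in F$, we have $\chi_{H_s}(d_{s'})=Kd_{s'}$, and $\mu^\alpha|d_{s'}(\mu)|$ is nonincreasing in $\mu$.

Since $S$ is finite, the same constants can be used for all $s$. Define

$$Z_b(x,\mu)=\sum_{s'\in F}q(s'\mid s,x,b)\,|d_{s'}(\mu)|.$$

Given $x$ and $\mu$, choose $b$ and $\chi$ attaining the two minima in (5.2) for the threshold $H_s$. Write $q_{s'}=q(s'\mid s,x,b)$, and put

$$R=r_s(x,b)+\sum_{s'\notin F}q_{s'}\psi(\chi(d_{s'}))-U_s^{H_s}(\mu),\qquad
\Psi=\sum_{s'\in F}q_{s'}\psi(d_{s'}).$$

Then $|R|\le C_1:=2+2KC_0$ and $|\Psi|\le2Z_b$. Equation (5.2) gives $R+k\Psi\le0$, where $k=1$ if $\chi={\rm id}$ and $k=K$ otherwise. Eliminating first $\Psi$ and then $R$, we find

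$$R+\Psi\le(1-1/k)R\le C_1,\qquad R+\Psi\le(1-k)\Psi\le2KZ_b.$$

By Lemma 5.3, $\hat d_{ss'}\le\chi(d_{s'})\le\psi(\chi(d_{s'}))$ for $s'\notin F$, while $\hat d_{ss'}\le d_{s'}=\psi(d_{s'})-\theta|d_{s'}|$ for $s'\in F$. Hence, for the curve $\hat U+3\varepsilon$,

$$D_s(x,\mu)\le R+\Psi-\theta Z_b-\varepsilon\le\min\{C_1-\theta Z_b,\ 2KZ_b-\varepsilon\}.\tag{5.6}$$

Thus $D_s(x,\mu)\le C_1$ always, and $D_s(x,\mu)>0$ requires $\varepsilon/(2K)<Z_b(x,\mu)<C_1/\theta$ for some $b$.

Now fix a type $X$ and a point $x^0\in X$. The function $Z_b$ is linear in $x$ with nonnegative coefficients, so it varies by a factor of at most 2 on $X$. Therefore $D_s^+(X,\mu)>0$ requires

$$\frac\varepsilon{4K}<Z_b(x^0,\mu)<\frac{2C_1}\theta\qquad\text{for some }b\in B_s.\tag{5.7}$$

The function $\mu^\alpha Z_b(x^0,\mu)$ is nonincreasing. So if $\mu<\mu'$ both satisfy (5.7) with the same $b$, then $(\mu'/\mu)^\alpha\le8KC_1/(\varepsilon\theta)$. It follows that

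$$\int_0^{\bar\mu}D_s^+(X,\mu)\,\frac{d\mu}\mu\le\frac{|B_s|\,C_1}\alpha\log\frac{8KC_1}{\varepsilon\theta}.$$

The right side does not depend on $X$, which proves (4.2). □

**Proof of Theorem 2.1.** Markov strategies have width 1. By Proposition 4.1, the limit of every bounding curve is therefore at least $m$. Proposition 5.1 now shows that $m-\varepsilon$ is admissible for every $\varepsilon>0$. This is the first assertion of (a), and (b) follows from Proposition 3.1.

Suppose that the second assertion of (a) fails. Then there are a state $s$, numbers $\kappa_i\downarrow0$, and feasible points of NLP 2.2($\kappa_i$) with $v^i_s>m_s+\varepsilon$. By (iv), we may assume that $v^i\to w$. The vector $w-\varepsilon/3$ is admissible, so Proposition 3.1 gives

$$m_s\ge w_s-2\varepsilon/3\ge m_s+\varepsilon/3,$$

a contradiction.

Finally, apply Proposition 5.1 with $\varepsilon<1$ and with $\kappa$ so small that all feasible points satisfy $v\le m+\varepsilon$. We obtain a bounding curve with limit at most $m+6\varepsilon$. Since $\varepsilon$ can be arbitrarily small, Proposition 4.1 gives (c). □

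The proof also gives a dual description: $m$ is the coordinatewise infimum of the limits of bounding curves.

## 6. Markov ε-optimality and discounted games

**Corollary 6.1.** *For fixed finite state and action sets, $m$ is a semialgebraic function of the rewards and transition probabilities. For rational data, its coordinates are algebraic numbers that can be computed exactly, and it is decidable whether player 1 has an $\varepsilon$-optimal Markov strategy for every $\varepsilon>0$.*

**Proof.** By Theorem 2.1(a),

$$m_s=\inf_{\kappa>0}\ \sup\{v_s\mid(f,v,t,\eta)\text{ is feasible in NLP 2.2}(\kappa)\}.$$

This is a first order definition in terms of the data. The value also has such a definition, as the limit of the solutions of the discounted optimality equations. By Theorem 2.1(b), the required strategies exist if and only if $m$ equals the value. Now apply (S1). □

The distance from optimality introduced in [7] extends to a pair of Markov strategies as

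$$\delta(\hat\sigma,\hat\tau)=\sum_{s\in S}\Bigl[\sup_\sigma\liminf_LE_{s\sigma\hat\tau}\bar r_L-\inf_\tau\liminf_LE_{s\hat\sigma\tau}\bar r_L\Bigr].$$

Let $\Phi'(\kappa)$ be the supremum of NLP 2.2($\kappa$) for the game in which player 2 maximizes the rewards $1-r$.

**Corollary 6.2.** *The infimum of $\delta$ over pairs of Markov strategies is*

$$N-\lim_{\kappa\downarrow0}\,[\Phi(\kappa)+\Phi'(\kappa)].$$

*Both players have $\varepsilon$-optimal Markov strategies for every $\varepsilon>0$ if and only if $\Phi(\kappa)+\Phi'(\kappa)\ge N$ for every $\kappa>0$.*

**Proof.** The first term in each bracket equals $1-\phi_s^+(\hat\tau)$, computed in the game with rewards $1-r$. Theorem 2.1, applied to each player, gives the formula. The second statement follows because $\delta\ge0$ and both $\Phi$ and $\Phi'$ are nondecreasing. □

There is also a formula in terms of discounted games. For a stationary strategy $f$ and a rate $\nu\in(0,1)$, put

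$$V_s(f,\nu)=\min_\tau E_{sf\tau}\sum_{n\ge0}\nu(1-\nu)^nr_n.$$

The value is the limit of $\max_fV_s(f,\nu)$ as $\nu\downarrow0$. The Markov utility is what remains when player 1 knows the rate only up to a large factor.

**Corollary 6.3.** *In every finite zero sum game and for every state $s$,*

$$m_s=\lim_{K\to\infty}\ \lim_{\lambda\downarrow0}\ \max_f\ \min_{\lambda\le\nu\le K\lambda}V_s(f,\nu).$$

**Proof.** The inner limit $g(K)$ exists by (S1) and (S3), and it is nonincreasing in $K$.

Take a feasible point of NLP 2.2($\kappa$), where $0<\kappa<1$. Under $f$ and any $\tau$, constraints (i) and (ii) give

$$Er_n\ge v_s-n\eta+Et_{s_n}-Et_{s_{n+1}}.$$

Summing with the discount weights yields $V_s(f,\nu)\ge v_s-\eta/\nu-\nu\|t\|$. With $\lambda=\kappa^{2/3}/\|t\|$, this is at least $v_s-2\kappa^{1/3}$ for all $\nu\in[\lambda,\kappa^{-1/3}\lambda]$. Letting $\kappa\downarrow0$ and using Theorem 2.1(a), we get $g(K)\ge m_s$ for every $K$.

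Conversely, let $c<\inf_Kg(K)$. Each coordinate of $V(f,\cdot)$ takes values in $[0,1]$, and is the minimum of a bounded number of rational functions of bounded degree. Hence the total variation of $V(f,\cdot)$ is at most a constant $C$ independent of $f$.

Given $R>1$ and an integer $J>C$, choose $\lambda\le R^{-J}/2$ and $f$ such that $V_s(f,\nu)\ge c$ on $[\lambda,R^J\lambda]$. For some $\nu=R^i\lambda$ with $0\le i<J$, we have $\|V(f,\nu)-V(f,R\nu)\|\le C/J$. Put

$$v=V(f,\nu)-\frac CJ,\qquad t=1+\frac{1-R\nu}{R\nu}\,V(f,R\nu),\qquad\eta=2\nu.$$

Player 2's optimality equation at rate $\nu$ gives (i), and the one at rate $R\nu$ gives (ii). Since $t\le1/(R\nu)$, the point is feasible for $\kappa=2/R$. It satisfies $v_s\ge c-C/J$. Letting $R,J\to\infty$, Theorem 2.1(a) gives $c\le m_s$. □

**Remark.** The memory covered by Theorem 2.1(c) must be public: with a clock and finite private memory, player 1 can approach the value of the Big Match [12]. Our upper bound concerns $\limsup_LE\bar r_L$, and we make no claim about $E\limsup_L\bar r_L$. Corollary 6.1 rests on quantifier elimination and does not assert an efficient algorithm.
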